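# How much memory can cooperation bear? Learning when memory grows with rationality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bounded logistic quantal response learning of Roy (2006) in generic symmetric Prisoners' Dilemmas when the cognitive bound grows exponentially with the rationality parameter. Below an explicit growth rate, we find the exact exponent of the stationary odds of cooperative against defective memories. In Roy's two payoff classes, its sign decides whether players almost always cooperate or almost always defect, over a range of horizons that contain exponentially many changes of regime. Apart from one boundary rate, cooperative memories become negligible once memory grows at a higher exponential rate than the square root of the inverse probability of a certain error. An example shows that the square root is best possible. In another example, on the horizons just mentioned, faster memory growth takes play from defection to cooperation and back to defection.

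**Keywords:** cognitive bounds, bounded logistic quantal response learning, joint limits, stochastic resetting.

## 1. Introduction

Two neighbors share the upkeep of a lane, and after a quarrel neither sweeps it. Now and then one of them forgets how badly the last attempt went and tries again, but the other still remembers. They are reconciled only when they try on the same day, and longer memories make this rarer. Memory also works in the opposite direction, since neighbors who cooperate are kept in line by the recollection of a day on which both shirked. Which effect is stronger?

Roy (2006) provides a model in which this question can be answered. Players remember a recent segment of history whose length plus variability is at most $\zeta$. They value each action by its average remembered payoff, use a prior for forgotten actions, and choose with rationality $\lambda$. Roy states that, for fixed $\zeta$ and $\lambda\to\infty$, play converges to cooperation in one class of Prisoners' Dilemmas and to defection in another. He argues that unbounded memory restores Nash play, so that the two limits do not commute. This leaves open how fast memory may grow before cooperation is lost.

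Later work on payoff-based learning, as far as we know, does not answer this. Dolgopolov (2024) shows that cooperation between Q-learners with logit exploration can be stochastically stable. Xu and Zhao (2026) prove that uniform exploration selects the Nash outcome, and Liu, Xu and Zhao (2026) obtain cooperation when learners condition on the last outcome. These results hold the learning rate fixed as noise vanishes. That synchronized actions can make a dominated action look attractive is known from Banchio and Mantegazza (2022) and Douglas, Provost and Sundararajan (2026). The closest study of joint limits is Sandholm (2010), who varies noise and population size in two-strategy games and finds that all ways of taking the limit agree.

Here they do not agree. We let $\zeta=e^{(\mu+o(1))\lambda}$ with $\mu>0$, and exclude payoff ties and one boundary value of $\mu$. We show the following.

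(i) Below an explicit value of $\mu$, spells of cooperation and of defection have lengths $e^{\lambda K(\mu)+o(\lambda)}$ and $e^{\lambda H(\mu)+o(\lambda)}$, for explicit piecewise linear $K$ and $H$. The stationary odds of the two regimes have exponent $K-H$. In both of Roy's classes, the sign of $K-H$ determines the frequency of play on horizons whose exponent is slightly above $\max\{K,H\}$.

(ii) Let $\beta$ and $\theta$ be the payoffs from mutual cooperation and mutual defection. Under Roy's choice rule with $\zeta=\lceil z^\lambda\rceil$, the cooperative regime has vanishing stationary probability whenever $z>\sqrt{\beta/\theta}$. This bound is attained.

(iii) The effect of memory is not monotone. In one game that Roy's classification assigns to defection, cooperation prevails in the sense of (i) for $250/243<z<6/5$, and defection prevails on both sides of this interval.

We do not prove that the two regimes together carry all the stationary probability. For this reason our result on frequencies has an upper limit on the horizon.

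The function $H$ arises because the delay between the two players' attempts to cooperate performs a random walk that is occasionally reset. Diffusion with resetting is due to Evans and Majumdar (2011), and its version with a partially absorbing target to Whitehouse, Evans and Majumdar (2013). We borrow from that literature the device of splitting a path at its last reset, and prove the estimates we need.

Section 2 states the model. Section 3 analyzes the collapse of cooperation and Section 4 its recovery. Section 5 derives the long run outcomes, Section 6 applies them, and Section 7 concludes.

## 2. The general environment

The stage game is

$$\begin{array}{c|cc} & C & D\\ \hline C & \beta,\beta & \varepsilon,\alpha\\ D & \alpha,\varepsilon & \theta,\theta\end{array}\qquad \alpha>\beta>\theta>\varepsilon>0 .$$

We write $DC$ for the profile in which player 1 (he) defects and player 2 (she) cooperates, and similarly for the other profiles.

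### 2.1. Memory and behavior rules

The variability of a history segment is the number of distinct profiles in it, minus one. The *window* at period $t$ is the longest segment ending at $t-1$ whose length plus variability is at most $\zeta$. A period that leaves the window never returns. For $t>\zeta$ the window has length between $\zeta-3$ and $\zeta$. Unless we say otherwise, windows are of this kind.

The perceived payoff $\pi_i^C(t)$ is player $i$'s average payoff over the periods of the window in which $i$ cooperated. If there are none, it is $\bar c=(\beta+\varepsilon)/2$. The payoff $\pi_i^D(t)$ is defined likewise, with default $\bar d=(\alpha+\theta)/2$. Players choose independently, and $i$ cooperates with probability

$$\sigma_i(t)=\psi\big(\varphi(\pi_i^D(t))-\varphi(\pi_i^C(t))\big),\qquad \psi(x)=\frac1{1+e^{\lambda x}} .$$

Taking $\varphi=\log$ gives Roy's main rule, which follows Luce (1959). Taking $\varphi(x)=x$ gives his alternative, the logit rule of McKelvey and Palfrey (1995). We treat both.

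The windows form a finite Markov chain. It has a unique stationary distribution $f$, because $\zeta$ plays of $DD$ lead from every window to the same window.

### 2.2. Memory that grows with rationality

Define

$$a=\varphi(\bar c)-\varphi(\theta),\quad b=\varphi(\theta)-\varphi(\varepsilon),\quad g=\varphi(\beta)-\varphi(\bar d),\quad r=\varphi(\beta)-\varphi(\theta).$$

Then $b,r>0$, $a>-b$ and $g<r$. We assume $a\ne0$ and $g\ne0$, and put $a^-=\max\{-a,0\}$. Roy's cooperative class, *Class I*, is $a,g>0$. His defective class, *Class II*, is $a,g<0$. Throughout,

$$\lambda\to\infty,\qquad \lambda^{-1}\log\zeta\to\mu\in(0,\infty),\qquad \mu\neq b .$$

The set $\mathcal D$ of *defective* windows consists of those containing no $CC$. The set $\mathcal C$ of *cooperative* windows consists of those containing only $CC$, except that one $DD$ is allowed when $g<0$. The exception is needed because for $g<0$ both players try $D$ each time they forget it, and then return to $C$.

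Put

$$K=\begin{cases} g,& g>0,\\ \min\{r,\ \mu+|g|\},& g<0.\end{cases}\tag{1}$$

Put $H=\infty$ for $\mu>b$, and for $\mu<b$ put

$$H=\begin{cases}\min\Big\{\mu+b,\ \max\big\{2\mu+2a,\ \min\{3\mu+a,\ \tfrac{3\mu+a+b}2\}\big\}\Big\},& a>0,\\[4pt] \max\Big\{2|a|,\ 2\mu,\ \min\{3\mu-2|a|,\ \tfrac{3\mu-2|a|+b}2\}\Big\},& a<0.\end{cases}\tag{2}$$

In all cases

$$K\le r,\qquad H\ge2\mu.\tag{3}$$

An event is *likely* if, for some $\delta>0$, its probability is at least $1-e^{-\delta\lambda}$ for large $\lambda$, uniformly over the starting windows under discussion. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $\lambda$. We omit rounding of long time intervals.

We use two standard facts about successive events.

**(P1)** If each of $n$ events has conditional probability at least $x$ given the past, then at least $nx/2$ of them occur, except with probability $e^{-nx/8}$.

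**(P2)** If each event has conditional probability at most $x$, then, except with probability $\lambda x$, for every $n$ at most $n/\lambda$ of the first $n$ occur.

After coupling with independent trials, these are Chernoff's bound and the maximal inequality for sample means. When a bound on conditional probabilities holds only on a likely event, we stop the process at its first failure.

## 3. Analysis of memory after a breach

A *breach* is a play of $DC$ or $CD$ at a window in $\mathcal C$.

**Lemma 3.1** *From any window in $\mathcal C$, the time to leave $\mathcal C$ has mean $e^{\lambda(K+o(1))}$. For each $\eta>0$ it is likely to lie between $e^{\lambda(K-\eta)}$ and $e^{\lambda(K+\eta)}$. The exit is likely to be a breach.*

*Proof.* If $g>0$, each player defects with probability $\psi(g)$ in each period, and the claims follow.

Let $g<0$. While a $DD$ is remembered, which is for $\zeta-1$ periods, each player defects with probability $\psi(r)$. Once it is forgotten, each cooperates with probability $\psi(|g|)$. The next profile other than $CC$ is then a breach with probability $\asymp\psi(|g|)$, and is $DD$ otherwise.

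The probability of an exit within $n$ periods is therefore $\lesssim n\psi(r)+(1+n/\zeta)\psi(|g|)$. Conversely, it is $\gtrsim\psi(r)$ in any two periods and $\gtrsim\psi(|g|)$ in any $\zeta$ periods. This gives the time estimates. An exit that is not a breach needs two simultaneous defections of probability $\psi(r)$ each, and is exponentially rarer than a breach at the same window. ■

For the rest of this section a breach $DC$ occurs in period $0$. Player 1 will exploit player 2 until her perceived payoff from $C$ falls to $\theta$. Put $s_0=(\beta-\theta)/(\beta-\varepsilon)$ and

$$U(s)=\theta+(\alpha-\theta)\min\{1,s_0/s\},\qquad Z(s)=\frac{\beta(1-s)^++\varepsilon\min\{s,s_0\}}{(1-s)^++\min\{s,s_0\}} .$$

On $[0,1]$ the function $Z$ decreases strictly from $\beta$ to $\varepsilon$, and $Z(s_0)=\theta$. Fix $\kappa>0$ with $s_0+3\kappa<1$ and $U(s_0+3\kappa)>\beta$.

**Lemma 3.2** *For each $\eta>0$ there is $\delta>0$ for which the following are likely.*

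*(i) For $1\le t\le(1+s_0/2)\zeta$, the number of $DC$ periods in $[0,t)$ is within $\eta\zeta$ of $\min\{t,s_0\zeta\}$, the number of $CC$ periods there is at most $\eta\zeta$, and $|\pi_2^C(t)-Z(t/\zeta)|\le\eta$.*

*(ii) For $1\le t\le(s_0+3\kappa)\zeta$, we have $\sigma_1(t)\le e^{-\delta\lambda}$, and player 1 cooperates at most $t/\lambda$ times in $[1,t]$. If also $t\ge\lambda$, then $|\pi_1^D(t)-U(t/\zeta)|\le\eta$ and $|\pi_1^C(t)-\beta|\le\eta$.*

*Proof.* It suffices to take $\eta$ small and obtain the bounds with $O(\eta)$ in place of $\eta$. Call a choice an *error* if its probability is at most $e^{-\delta\lambda}$, where $\delta$ is small in terms of $\eta$. By (P2) it is likely that, for every $n$:

- at most $n/\lambda$ of the periods $1,\dots,n$ contain an error;
- at most $n/\lambda$ of the first $n$ defections of player 2 after period $0$ meet an error of player 1.

We argue by induction on $t$ on this event.

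Let $t\le(s_0-\eta)\zeta$, and suppose that $C$ has been an error for player 1 in periods $1,\dots,t-1$. The window holds at least $\zeta-t-4$ plays of $CC$ from before the breach. Hence $\pi_2^C(t)\ge Z(t/\zeta)-o(1)$, which exceeds $\theta$ by a fixed margin. If player 2 remembers a defection of her own, then $\pi_2^D(t)\le\theta+O(1/\lambda)$. So her defections are errors, except possibly one made when she remembers none. The window therefore holds at most $1+t/\lambda$ plays of $DD$.

For $t\ge\lambda$ this gives $\pi_1^D(t)=\alpha-o(1)$. For $t<\lambda$ no error has occurred, so the window holds at least one $DC$ and at most one $DD$. If $g<0$, then $\pi_1^D(t)\ge\bar d>\beta$. If $g>0$, even a first defection by player 2 would be an error, because $\pi_2^C=\beta-o(1)$. There is then no $DD$, and $\pi_1^D(t)=\alpha$. Since $\pi_1^C\le\beta$, cooperation is again an error for player 1.

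This phase produces at least $(s_0-2\eta)\zeta$ plays of $DC$. Afterwards, up to $(s_0+3\kappa)\zeta$, player 1 remembers all of them among at most $t+1$ defections. Thus $\pi_1^D(t)\ge U(t/\zeta)-O(\eta)$, and $C$ remains an error for him.

Finally let $(s_0+L\eta)\zeta\le t\le(1+s_0/2)\zeta$, where $L$ is a large constant and $L\eta<3\kappa$. By induction every $CC$ since the breach has involved an error. The window therefore holds at most $(\zeta-t)^++o(\zeta)$ plays of $CC$. Hence $\pi_2^C(t)\le Z(t/\zeta)+O(\eta)$, with a constant independent of $L$. Since $\pi_2^D\ge\theta$, cooperation is an error for player 2.

We have now identified the action of player 2 in all but $O(\eta\zeta)$ periods. The stated counts and payoffs follow. ■

At a window without $CC$, call a player *wary* if the window contains a cooperation by that player, and *free* otherwise. Cooperation by a wary player is a *slip*. Put

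$$p=\psi(-a),\qquad q=1-p,\qquad \xi=\psi(b)<p .$$

Since $\pi_i^D\ge\theta$, a free player cooperates with probability at most $p$, and a wary player with probability at most $\xi$.

**Proposition 3.1** *Let $\mu<b$, and let $t^*$ be the first period from $\zeta$ onwards whose window lies in $\mathcal D$. It is likely that $t^*\le2\zeta$, with no return to $\mathcal C$ before $t^*$.*

*Proof.* Choose $\eta_0\in(0,s_0/2)$ with $s_0+3\kappa<1-\eta_0$ and $\varphi(\theta)-\varphi(Z(1-\eta_0))>\mu$. By Lemma 3.2 and a union bound, it is likely that

$$\text{player 2 does not cooperate in }[(1-\eta_0)\zeta,(1+\eta_0)\zeta].\tag{4}$$

Errors may have produced many plays of $CC$ before this interval. We show that they are outweighed by later plays of $CD$.

Let $I_0=[0,(s_0+\kappa)\zeta)$ and $J_0=[(s_0+2\kappa)\zeta,(s_0+3\kappa)\zeta)$. Cover the rest of $[0,(1-\eta_0)\zeta]$ by consecutive intervals $I_k$ of length $\rho_0\zeta$, and put $J_k=I_k+2\rho_0\zeta$. Here $\rho_0<\min\{\kappa,\eta_0/6\}$ is a small constant.

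We claim that there are $\delta_1>0$ and numbers $x_k$, known at the start of $I_k$, such that $CC$ has conditional probability at most $x_k$ throughout $I_k$, and $CD$ has conditional probability at least $x_ke^{3\delta_1\lambda}$ throughout $J_k$.

Indeed, by Lemma 3.2, $\sigma_2\le e^{-\delta_0\lambda}$ on $[(s_0+\kappa)\zeta,\zeta]$, with $\delta_0>0$ independent of $\rho_0$. For $k=0$ we discard the first $\lambda$ periods, which are likely to contain no $CC$. The claim then follows from Lemma 3.2(ii) and $U(s_0+2\kappa)<U(s_0+\kappa)$. For $k\ge1$, player 1 remembers $\gtrsim\zeta$ plays of each action. So $\log\sigma_1$ changes by $O(\lambda/\zeta)$ per period, and by $O(\rho_0\lambda)$ between the start of $I_k$ and the end of $J_k$. A small $\rho_0$ gives the claim.

By Markov's inequality, $I_k$ is likely to hold at most $\zeta x_ke^{\delta_1\lambda}$ plays of $CC$. If this number is below one, there are none. Otherwise, by (P1), $J_k$ is likely to hold at least $\lambda$ times as many plays of $CD$. Each period lies in at most two of the $J_k$. So it is likely that, for every $s\ge0$,

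$$\#\{CC\text{ in }[s,\zeta)\}\le\frac2\lambda\,\#\{CD\text{ in }[s+\rho_0\zeta,\zeta)\}.\tag{5}$$

From period $\zeta$ onwards nothing before the breach is remembered. As long as the window holds a $CC$ and no new one has been played, (5) gives $\pi_1^C=\varepsilon+O(1/\lambda)$. Hence $\sigma_1\le e^{-\lambda(b-o(1))}$. Since $\mu<b$, it is likely that

$$\text{player 1 does not cooperate in }[\zeta,t^*).\tag{6}$$

The remaining plays of $CC$ are thus forgotten by period $2\zeta$. Every intervening window holds a $DC$ or a long stretch without $CC$, and so is outside $\mathcal C$. ■

We also need to know that the collapse leaves the players out of step. Call a period $n\ge0$ a *$\rho$-pause* if it is not $DD$ and is followed by at least $(1-\rho)\zeta$ plays of $DD$.

**Proposition 3.2** *Let $a^-<\mu<b$. With probability tending to one, there is no $\lambda^{-7}$-pause in $[0,6\zeta]$, and the window stays in $\mathcal D$, without slips, from $t^*$ to $6\zeta$.*

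*Proof.* We work on the likely events of the previous proof. It is also likely that no slip occurs from $t^*$ until the earlier of $7\zeta$ and the exit from $\mathcal D$. An exit without a slip needs both players to be free, hence a window of $DD$ only, hence a pause. So it suffices to exclude pauses. Below, $\rho$ ranges over $4^j\lambda^{-7}$, $0\le j\le10$.

*Step 1. It is likely that, for every $\rho$-pause $n\le6\zeta$, each player $i$ cooperates in some period $t_i\in[n-3\rho\zeta,n]$.*

Otherwise $i$ is free throughout $[n+(1-2\rho)\zeta,\,n+(1-\rho)\zeta]$. There all but $o(\zeta)$ periods of the window are $DD$, so $\sigma_i\ge e^{-\lambda(a^-+o(1))}$. Since $\mu>a^-$, the probability of no cooperation in $\rho\zeta$ such periods is doubly exponentially small. Take a union bound over $n$.

*Step 2. The probability of a $\rho$-pause $n\le(1+\eta_0)\zeta$ tends to zero.*

Choose $\eta_1\in(0,\kappa)$ with $\varphi(\theta)-\varphi(Z(s_0+3\eta_1))<\mu/2$. By Lemma 3.2 and (P1), player 2 is likely to cooperate in $[(s_0+2\eta_1)\zeta,(s_0+3\eta_1)\zeta]$. Together with (4) and Step 1, this confines $n$ to $[(s_0+2\eta_1)\zeta,(1-\eta_0+3\rho)\zeta]$.

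On $[(s_0+\eta_1)\zeta,(1-\eta_0/2)\zeta]$ both players remember $\gtrsim\zeta$ plays of each action. Each $\sigma_i$ therefore changes by a bounded factor over $2\zeta/\lambda$ periods. If $\sigma_i(t_i)>\lambda^3/\zeta$, then $i$ fails to cooperate in the $\zeta/\lambda$ periods after $n$, although $\sigma_i\gtrsim\lambda^3/\zeta$ in each of them. The probability that this happens anywhere is $\lesssim\zeta e^{-c\lambda^2}$ for some $c>0$.

It remains to count pairs $t_1,t_2\le\zeta$ with $|t_1-t_2|\le3\rho\zeta$ such that each $i$ cooperates at $t_i$ and $\sigma_i(t_i)\le\lambda^3/\zeta$. Their expected number is $\lesssim\rho\zeta^2(\lambda^3/\zeta)^2\to0$.

*Step 3. A $\rho$-pause $n\in((1+\eta_0)\zeta,6\zeta]$ implies a $4\rho$-pause before $n-\zeta/2$.*

This is clear if $CC$ is played in $[t^*,n]$, since the first such play follows a window of $DD$ only. Suppose it is not. Both $t_1$ and $t_2$ exceed $\zeta$. By (6), $t_1\ge t^*$, so player 1 is free at $t_1$.

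We check that $t_2\ge t^*$ too. If there is no $CC$ in $[0,\zeta)$, then $t^*=\zeta$. Otherwise let $t_c$ be the last one, so that $t^*\le t_c+\zeta+1$. By (5), player 1 cooperates in $[t_c+\rho_0\zeta,\zeta)$. Hence $t_1\ge t_c+\rho_0\zeta+\zeta-3$, and $t_2\ge t_1-3\rho\zeta\ge t^*$.

Thus each player $i$ is free at $t_i$, and has not cooperated in the preceding $\zeta-3$ periods. So $\min\{t_1,t_2\}$ is preceded by at least $(1-4\rho)\zeta$ plays of $DD$, as required.

At most ten applications of Step 3 turn any $\lambda^{-7}$-pause in $[0,6\zeta]$ into a pause excluded by Step 2. ■

**Proposition 3.3** *Let $\mu>b$. For every $B$, it is likely that the window does not return to $\mathcal C$ within $e^{B\lambda}$ periods of the breach.*

*Proof.* Fix a small $\eta>0$. Consider the property that the window holds at least $\lambda$ periods other than $DD$, of which a fraction at most $\eta$ are $CC$. It excludes $\mathcal C$. It also gives $\pi_i^C\le\varepsilon+O(\eta)$ for some $i$, and hence $\min_i\sigma_i\le e^{-\delta\lambda}$ for some $\delta>0$. By Lemma 3.2, both conclusions are also likely to hold in periods $1,\dots,\zeta$. We bound the probability that the property first fails at a given $t\in[\zeta,e^{B\lambda}]$.

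Suppose the window at $t$ holds fewer than $\lambda$ periods other than $DD$. In each of the last $\eta\zeta$ periods we then had $\pi_i^D\le\theta+O(\eta)$, so $\sigma_i\ge e^{-\lambda(b+O(\eta))}$. By (P1) and $\mu>b$, this event is doubly exponentially improbable.

Before the first failure, a period after the breach that is not $DD$ is $CC$ with conditional probability at most $\min_i\sigma_i$. The probability that some $n\ge\lambda$ successive such periods include more than $\eta n$ plays of $CC$ is therefore at most $e^{B\lambda}\sum_{n\ge\lambda}2^ne^{-\delta\lambda\eta n}$. This is smaller than any exponential in $\lambda$. ■

## 4. Duration of mutual defection

In this section $\mu<b$ and $m=\zeta-1$, so $m\xi$ is exponentially small. A window in $\mathcal D$ is *sparse* if it holds at most $\lambda$ cooperations by each player. At a sparse window $\pi_i^D=\theta+O(\lambda/m)$. The cooperation probabilities of free and wary players are then $p$ and $\xi$, up to factors $1+O(\lambda^2/m)$.

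### 4.1. Play without slips

Suppose that $i$ alone cooperates in period $t$ and that the resulting window is sparse. We say that a *round with gap* $x\in\{1,\dots,m\}$ begins if one of the following holds:

- $x<m$, the other player $j$ alone cooperated in period $t-x$, and the periods in between were $DD$;
- $x=m$, and the $m-1$ periods before $t$ were $DD$.

Consider the *slip-free process*, in which wary players never cooperate. The true process follows it until the first slip.

Let $x<m$. The segment starting at $t-x$ comes to hold three distinct profiles, so $j$ becomes free in period $t-x+m$. The segment starting at $t$ holds only two, so $i$ stays wary through period $t+m$ unless $j$ cooperates first. Thus $j$ has $x+1$ opportunities to cooperate alone. The window has length $m-1$ at the first and $m$ at the others, and is all $DD$ except for period $t$.

Write $p_0$ and $p_1$ for the corresponding cooperation probabilities, and $q_l=1-p_l$. Then $p_l\sim p$ and $q_l\sim q$. Let $W\ge0$ be an integer variable with

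$$\Pr(W\ge n)=q_0q_1^{\,n-1},\qquad n\ge1,$$

which represents the number of opportunities that $j$ lets pass.

If $W\le x$, the next round has gap $m-x+W$. If $W>x$, the window becomes all $DD$. The next different profile is then $CC$ with probability $p/(1+q)$, and otherwise begins a round with gap $m$. For $x=m$ the same description holds with $W$ conditioned to be at least one. So the gaps form the Markov chain

$$x\mapsto\min\{m,\ m-x+W\}.$$

As $W$ has a geometric tail, each transition into $m$ independently ends the stay in $\mathcal D$ with probability $\chi=q_1p/(1+q)\asymp pq$.

A round that leads to gap $x'$ contains exactly $x'$ periods in which someone is wary. Each round therefore contains at most $m$ such periods, and two successive rounds contain at least $m$.

Let $N$ be the number of rounds up to the exit from $\mathcal D$. Put

$$u_k(x)=\mathrm E_x(1-k)^N,\qquad \Lambda(k)=\min\Big\{\frac1p\sqrt{\frac qk},\ \frac{q^2}k\Big\}.$$

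**Lemma 4.1** *Let $mp\ge1$ and $0<k\le1/2$, and write $\Lambda=\Lambda(k)$. Uniformly in $k$ and $x$:*

*(i) $u_k(x)\lesssim(1+\Lambda)/\min\{x,m-x\}$ for $x<m$, and $u_k(m)\lesssim p(1+\Lambda)$.*

*(ii) If $1\le\Lambda\le m$, then $\sum_{x\le m/4}u_k(x)\gtrsim\Lambda$. If $\Lambda\ge m$, then $u_k(x)\gtrsim1$ for every $x$.*

*Proof.* Let $P$ be the transition matrix of the gaps, and let $\nu\ge1$ be the first time at which the gap is $m$. Put $y(x)=\mathrm E_x(1-k)^\nu$ and $Y=\sum_{x<m}y(x)$.

Give weight $1$ to each $x<m$ and weight $A=q_0/p_1$ to $m$. For $x,x'<m$, the entry $P(x,x')=\Pr(W=x+x'-m)$ is symmetric, and $P(x,m)=q_0q_1^{x-1}=AP(m,x)$. The weights are therefore invariant. Summing the first-step equations for $y$ with these weights gives

$$Y+Ay(m)=(1-k)(Y+A).$$

Since $A\chi\asymp q^2$, it follows that

$$u_k(x)=\frac{\chi\,y(x)}{1-(1-\chi)y(m)}\asymp y(x)\min\Big\{1,\frac{q^2}{k(Y+A)}\Big\}.\tag{7}$$

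Put $R=p^{-1}\sqrt{q/k}$. Let $x<m$ and $d=\min\{x,m-x\}$, and let $S_n=\sum_{l\le n}(-1)^lW_l$ for independent copies $W_l$ of $W$. Before time $\nu$ the gap is $x+S_n$ for even $n$ and $m-x-S_n$ for odd $n$. So $\nu$ is the exit time of $x+S_n$ from $(0,m)$.

We have $\operatorname{Var}W\asymp\mathrm EW^2\asymp q/p^2$ and $\mathrm EW^4\lesssim q/p^4$. Doob's inequality gives $\Pr(\nu\le n)\lesssim nq/(pd)^2$. Averaging over a geometric $n$ yields

$$y(x)\lesssim\min\{1,R^2/d^2\}.\tag{8}$$

If $k>q$, then $p\ge1/2$, $R\le2$ and $\Lambda<1$. Part (i) follows from $u_k\le y$, and (ii) is empty.

Let $k\le q$, and take $n=2\lceil L/k\rceil$ for a large constant $L$. Then $S_n$ is symmetric, $\mathrm ES_n^2\asymp LR^2$ and $\mathrm ES_n^4\lesssim L^2R^4$. The Paley–Zygmund inequality gives $\Pr(S_n\le-R)\gtrsim1$. Hence $y(x)\gtrsim1$ for $x\le\min\{R,m-1\}$. If $R\ge m$, one further step gives $y(m)\gtrsim1$ as well.

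Put $R'=\min\{R,m\}$. Then $R'\ge1/p\gtrsim A$, so these bounds and (8) give $Y+A\asymp R'$. Now (7) reads

$$u_k(x)\asymp y(x)\min\{m,\Lambda\}/R'.$$

Part (i) follows from $y(x)\lesssim R'/d$ and $R'\ge1/p$. Part (ii) follows from the lower bounds on $y$. ■

### 4.2. Play with slips

A slip resets the gap to an almost arbitrary value. Let $k_0=\min\{q/(pm)^2,\ q^2/m\}$, so that $\Lambda(k_0)=m$, and put

$$\Theta_0=\frac m{k_0},\qquad \Theta_1=\frac m{\xi\,(1+\Lambda(m\xi))}.$$

Up to constant factors, these are the values at $k_0$ and at $m\xi$ of the decreasing function $m^2/[k(1+\Lambda(k))]$.

If $a>0$, then $p\to1$ and $q\sim e^{-\lambda a}$. If $a<0$, then $q\to1$ and $p\sim e^{-\lambda|a|}$. Substituting these and comparing with (2), we find that for $\mu\ge a^-$

$$\min\{\Theta_0,\Theta_1\}=e^{\lambda(H+o(1))}.\tag{9}$$

**Theorem 4.1** *Let $\mu<\min\{b,r\}$. From any window, the expected number of periods spent in $\mathcal D$ before reaching $\mathcal C$ is at most $e^{\lambda(H+o(1))}$.*

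*Proof.* Call a play of $CC$ a *restart* if its window is all $DD$. When $a>0$, we also allow a window in $\mathcal D$ with just one period other than $DD$, followed by at least $m/4$ plays of $DD$.

After a restart, it is likely that $CC$ is repeated until $\mathcal C$ is reached, at most $\zeta$ periods later. Indeed, along that path $\varphi(\pi_i^C)-\varphi(\pi_i^D)\ge r-o(1)$, and $r>\mu$. The only exception is the first $\lambda$ periods after a restart of the second kind, when the difference is at least $a-o(1)>0$.

We describe an *attempt*, which can be started at any window in $\mathcal D$ and succeeds if it produces a restart. Attempts are repeated whenever the window is in $\mathcal D$. The quantity to be bounded is then at most a constant times the largest mean duration of an attempt, divided by the smallest probability of success.

An attempt first waits $\zeta$ periods and then waits for the next cooperation. This takes $O(m+1/p)$ periods on average. Unless a slip occurs, which has probability $O(m\xi)$ and ends the attempt, it produces a restart or begins a round with at most one remembered cooperation per player. We continue from that round.

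*Case 1: $mp<1$.* For large $\lambda$ this requires $a<0$ and $\mu\le|a|$, so $H=2|a|$. With probability $\gtrsim1$ nobody cooperates in the next $m$ periods. The next cooperation is then a restart with probability at least $p/2$. Ending the attempt at the next cooperation gives mean duration $O(1/p)$. The ratio is $O(p^{-2})$, as required.

In the other cases $mp\ge1$, and a round has mean duration $O(m)$.

*Case 2: $k_0\ge4m\xi$.* End the attempt at the first slip, and also with probability $k_0/2$ before each round. Given the slip-free path, a round contains a slip with probability at most $2m\xi\le k_0/2$. The probability of success is thus at least $\min_xu_{k_0}(x)\gtrsim1$. The mean duration is $O(\Theta_0)$, and $\Theta_0\lesssim\Theta_1$ in this case.

*Case 3: $k_0<k:=4m\xi$.* Here $\Lambda(k)<m$ and $\Theta_1\lesssim\Theta_0$. Wait for a slip for at most $n=\lfloor1/(2k)\rfloor$ rounds. Any slip-free path survives these rounds with probability at least $3/4$.

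Since $\Pr(W\le m/3)\gtrsim1$, also conditionally on $W\ge1$, one of any two successive rounds has gap at most $2m/3$ with probability $\gtrsim1$. So either these $n$ rounds yield a restart with probability $\gtrsim1$, which suffices, or the expected number of rounds reached with gap at most $2m/3$ is $\gtrsim n$.

Consider such a round. For each $x'\le m/4$, with probability $\gtrsim\xi$ the first slip is made by $j$ alone, $x'$ periods into the round. This begins a round with gap $x'$. Each such gap is therefore produced with total probability $\gtrsim n\xi\asymp1/m$. Continue from it as in Case 2, with $k$ in place of $k_0$. If $\Lambda(k)\ge1$, Lemma 4.1(ii) gives success with probability $\gtrsim\Lambda(k)/m$.

If $\Lambda(k)<1$, then $a>0$. In the same rounds, with probability $\gtrsim\xi$, player $j$ cooperates on becoming free and $i$ slips in that very period. This is a restart of the second kind, so success has probability $\gtrsim1/m$.

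The mean duration is $O(1/\xi)$, so the ratio is $O(\Theta_1)$. Equation (9) completes the proof. ■

**Theorem 4.2** *Let $\mu<b$ and $\eta>0$. After a breach, with probability tending to one, at least $e^{\lambda(H-\eta)}$ periods are spent in $\mathcal D$ before the return to $\mathcal C$.*

*Proof.* We may take $\eta<\mu$. Put $T=e^{\lambda(H-\eta)}$, so that $T/m\to\infty$. At any window in $\mathcal D$, the probability of $CC$ is at most $p^2$. Together with Proposition 3.1, this settles the case $\mu\le a^-$, where $H=2|a|$.

Let $\mu>a^-$. On the event of Proposition 3.2, the first cooperation after period $3\zeta$ begins a round with one remembered cooperation per player. If its gap is $x$, it is preceded by $x-1$ plays of $DD$ and followed by at least $m-x-1$. The absence of pauses gives $\min\{x,m-x\}\ge m/\lambda^8$. It therefore suffices to show that, from any such round, an exit within $T$ periods has vanishing probability.

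A failure of sparseness needs at least $\lambda-1$ slips by one player within $\zeta$ periods. This has probability $\lesssim T(\zeta\xi)^{\lambda-1}\to0$. Stop at such a failure, at the exit, or after $T$ periods. Free cooperations by one player are at least $\zeta-3$ periods apart. The expected number of cooperations is thus $\lesssim T/m+\xi T\lesssim T/m$. There are three kinds of exit.

*(a) No slip occurs.* Then $N\le2T/m+2$. By Lemma 4.1(i), the probability is

$$\lesssim u_{m/T}(x)\lesssim\lambda^8\,(1+\Lambda(m/T))/m .$$

By (9), $m/T\ge k_0e^{\eta\lambda/2}$ for large $\lambda$. Hence $\Lambda(m/T)\le me^{-\eta\lambda/4}$, and the bound tends to zero.

*(b) A slip occurs in the exit period.* Each cooperation is met by a slip with probability at most $\xi$. The probability is $\lesssim\xi T/m\le T/\Theta_1\to0$.

*(c) The last slip precedes the exit.* Suppose that $i$ alone slips in period $t$. Let $x_t$ be the time since the last cooperation of $j$, truncated at $m$.

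The slip-free continuation has the same timing as a round with gap $x_t$. The only difference is that further cooperations of $i$ may be remembered, which changes $j$'s probabilities in the first round by $O(p\lambda^2/m)$. That round has $O(1/p)$ opportunities on average. So the two continuations can be coupled except with probability $O(\lambda^2/m)$.

A slip-free path of $N$ rounds survives with probability at most $(1-\xi/2)^{m(N-1)/2}\le2(1-k)^N$, where $k=m\xi/8$. An exit with no further slip thus has conditional probability $\lesssim u_k(x_t)+\lambda^2/m$.

Between successive cooperations of $j$, the number $x_t$ takes each value below $m$ at most once. It equals $m$ for $O(1/p)$ periods on average. By Lemma 4.1(i), the expected sum of $u_k(x_t)$ over such a stretch is $\lesssim(1+\Lambda(k))\log m$. Summing over $t$ and both players bounds the probability of (c) by a constant times

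$$\xi\,\frac Tm\,\lambda\,(1+\Lambda(k))+\xi T\,\frac{\lambda^2}m\lesssim\frac{\lambda^2T}{\Theta_1}\to0 .\qquad■$$

## 5. Long run outcomes in the Prisoners' Dilemma

We can now compare the two regimes. The assumptions $a\neq0$, $g\ne0$ and $\mu\ne b$ remain in force.

**Theorem 5.1** *(i) If $\mu<\min\{b,r\}$, then*

$$\frac1\lambda\log\frac{f(\mathcal C)}{f(\mathcal D)}\to K-H .$$

*(ii) For every $\mu\ne b$: if $K<H$ then $f(\mathcal C)\to0$, and if $K>H$ then $f(\mathcal D)\to0$.*

*Proof.* Let $F$ be the stationary probability of leaving $\mathcal C$ in a given period. Then $f(\mathcal C)$ is $F$ times the mean length of a stay in $\mathcal C$, which is $e^{\lambda(K+o(1))}$ by Lemma 3.1.

Likewise $f(\mathcal D)$ is $F$ times the mean number of periods spent in $\mathcal D$ between two such stays. For $\mu<b$ this mean is at least $e^{\lambda(H-o(1))}$, by Lemma 3.1 and Theorem 4.2. If also $\mu<r$, it is at most $e^{\lambda(H+o(1))}$, by Theorem 4.1.

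This proves (i). It also proves (ii) for $\mu<b$, because $K>H$ implies $\mu<r$ by (3). If $\mu>b$, Proposition 3.3 gives $F\le2e^{-B\lambda}$ for every $B$ and large $\lambda$. Hence $f(\mathcal C)\to0$. ■

The next theorem concerns actual play. Its payoff hypothesis covers both Class I and Class II.

**Theorem 5.2** *Suppose that $a<0$ or $g>0$, that $\mu<\min\{b,r\}$, and that $K\ne H$. Put $M=\max\{K,H\}$. There is $\delta>0$ with the following property. Let play start from the empty history, and let $\lambda^{-1}\log T$ converge to a point of $(M,M+\delta)$. If $K>H$, the frequency of $CC$ in the first $T$ periods tends to one in probability. If $K<H$, the same holds for $DD$.*

*Proof.* Fix a small $\eta>0$ and put $T_1=e^{\lambda(H+\eta)}$.

*Step 1. From any window in $\mathcal D$, it is likely that $\mathcal C$ is reached within $2T_1$ periods, of which at most $e^{\lambda(H-\mu+4\eta)}$ are not $DD$.*

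By Theorem 4.1, it is likely that fewer than $T_1$ periods are spent in $\mathcal D$ on the way. An exit from $\mathcal D$ without a slip is a restart, and is likely to lead to $\mathcal C$ within $\zeta$ periods. Stop at the first such exit, on reaching $\mathcal C$, or after $T_1$ periods in $\mathcal D$.

Let $E$ be the expected number of exits with a slip, and let $G$ be the expected number of cooperations at windows in $\mathcal D$. Counting free cooperations in each visit separately gives $G\lesssim T_1/m+E$. Also $E\le\xi G$. Hence $G\lesssim T_1/m$ and $E\lesssim\xi T_1/m$. Directly, we also have $E\le2\xi pT_1$.

Let $a<0$. If $\mu>|a|$ then $H<\mu+b$, and otherwise $H=2|a|<|a|+b$. In either case $E$ is exponentially small, and Step 1 follows.

Let $a>0$, so that $g>0$. Now $H\le\mu+b$, so $E\le e^{2\eta\lambda}$. An exit at a window with two or more periods other than $DD$ requires one of the following:

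- a slip in the first $\zeta$ periods of a visit;
- two simultaneous slips;
- a slip that meets a free cooperation within $\zeta$ periods after an earlier slip.

Together these have probability $\lesssim(1+E)\zeta\xi+\xi^2T_1$, which is exponentially small.

So consider an exit at a window whose only period other than $DD$ is, say, $DC$. While $CC$ is repeated, $\pi_1^C=\beta$ and $\pi_2^C\ge\bar c>\theta$, and after $\lambda$ periods $\pi_2^C=\beta-o(1)$. While the $DC$ and $n\ge1$ plays of $DD$ are remembered,

$$\pi_1^D=\frac{\alpha+n\theta}{n+1}\le\bar d<\beta,\qquad \pi_2^D=\theta .$$

Thus $\varphi(\pi_i^C)-\varphi(\pi_i^D)$ is bounded below by a positive constant, and is $r-o(1)$ in all but $O(\lambda)$ periods. It is likely that $CC$ continues until the window is in $\mathcal C$ or equals $(DC,CC,\dots,CC)$.

In the latter case two plays of $DC$ are likely to follow. They produce the window $(CC,\dots,CC,DC,DC)$, which is also likely to follow a breach. By Proposition 3.1, a return to $\mathcal D$ within $2\zeta$ further periods is likely.

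The failure exponents in the last two paragraphs do not depend on $\eta$, and it is likely that there are at most $e^{3\eta\lambda}$ exits. For small $\eta$, it is therefore likely that each exit is followed by only $O(\zeta)$ periods outside $\mathcal C\cup\mathcal D$. Since $H\ge2\mu$, Step 1 follows.

*Step 2. The window in period $\zeta+1$ is likely to lie in $\mathcal C\cup\mathcal D$.*

If $a>0$, the first play is likely to be $DD$ because $\bar d>\bar c$. It is likely to be followed by $CC$ throughout, as after a restart. If $a<0$, it is likely that no slip occurs, so that each player cooperates at most twice before any $CC$. Each such cooperation is matched with probability at most $p$.

*Step 3.* Divide subsequent play into cycles at the entrances into $\mathcal C$. Call a cycle *regular* if its stay in $\mathcal C$ lasts at most $e^{\lambda(K+\eta)}$ periods and its remainder lasts at most $3T_1$ periods, of which at most $2e^{\lambda(H-\mu+4\eta)}$ are not $DD$. By Lemma 3.1, Proposition 3.1 and Step 1, each cycle is likely to be regular. The same bounds apply to the play before the first cycle.

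By Lemma 3.1 and Theorem 4.2, each cycle lasts at least $e^{\lambda(M-\delta/2)}$ periods with conditional probability at least $1/2$. By (P1), it is likely that at most $e^{2\delta\lambda}$ cycles begin by period $T$. For small $\delta$ it is likely that they are all regular.

If $K>H$, the number of periods other than $CC$ is then $O(e^{2\delta\lambda}T_1+T/\zeta)$. If $K<H$, the number of periods other than $DD$ is

$$O\big(e^{2\delta\lambda}(e^{\lambda(K+\eta)}+e^{\lambda(H-\mu+4\eta)})\big).$$

For small $\eta$ and $\delta$, the relevant bound is $o(T)$. ■

## 6. Application to the two payoff classes

By (3), $K<H$ whenever $\mu>r/2$. This gives a bound that does not depend on the class.

**Corollary 6.1** *If $\mu>r/2$ and $\mu\ne b$, then $f(\mathcal C)\to0$.*

A player who remembers only $CC$ and $DD$, and at least one of each, defects with probability about $e^{-\lambda r}$. So, on the exponential scale, the cooperative regime tolerates a memory of at most the square root of the inverse of this probability. Under the Luce rule the bound is $(\beta/\theta)^{\lambda/2}$.

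**Proposition 6.1** *(i) In Class I, put*

$$\mu^*=\min\Big\{b,\ \max\Big\{g-b,\ \min\big\{\tfrac g2-a,\ \max\{\tfrac{g-a}3,\tfrac{2g-a-b}3\}\big\}\Big\}\Big\}.$$

*Then $K>H$ for $\mu<\mu^*$ and $K<H$ for $\mu>\mu^*$.*

*(ii) In Class II, $K>H$ if and only if $2|a|<r$ and*

$$2|a|-|g|<\mu<\min\Big\{|g|,\ |a|+\frac{|g|}2,\ \frac r2,\ \frac{r+2|a|}3\Big\}.\tag{10}$$

*If any of these inequalities is strictly reversed, then $K<H$.*

*Proof.* (i) Here $K=g$. Every linear expression in the first line of (2) increases in $\mu$. Solving each for the value $g$ exchanges minima and maxima, and gives $\mu^*$.

(ii) Since $a<0$, we have $\beta-\theta<\theta-\varepsilon$. Concavity of $\varphi$ gives $K\le r<b$. Hence $\min\{x,(x+b)/2\}$ lies on the same side of $K$ as $x$ does. It remains to compare each of $r$ and $\mu+|g|$ with each of $2|a|$, $2\mu$ and $3\mu-2|a|$. This gives the six stated inequalities. ■

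The following examples use the Luce rule and $\zeta=\lceil z^\lambda\rceil$. Both games are in Class II.

**Example 6.1 (cooperation at intermediate memory).** Let $(\alpha,\beta,\theta,\varepsilon)=(26,15,10,3)$. Then $e^{|a|}=10/9$, $e^{|g|}=6/5$, $e^r=3/2$ and $e^b=10/3$. Condition (10) becomes $250/243<z<6/5$, and we obtain:

| Growth of memory | Stationary distribution | Frequency of play on the horizons of Theorem 5.2 |
|---|---|---|
| $1<z<250/243$ | $f(\mathcal C)\to0$ | $DD$ tends to one |
| $250/243<z<6/5$ | $f(\mathcal D)\to0$ | $CC$ tends to one |
| $6/5<z<3/2$ | $f(\mathcal C)\to0$ | $DD$ tends to one |

The reason is visible in (1) and (2). Cooperation is mainly at risk when the players forget $D$ and try it again, and longer memory makes these occasions rarer. At first this gain has no cost, because recovery takes about $p^{-2}$ periods whatever the memory. Once $\zeta$ exceeds $1/p$, recovery takes at least about $\zeta^2$ periods, and eventually overtakes the gain.

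**Example 6.2 (the square root is attained).** Let $(\alpha,\beta,\theta,\varepsilon)=(28,15,10,3)$, so that $e^{|g|}=19/15$. We have $(10/9)^2<19/15$ and $(10/9)^4>3/2$, that is, $|g|>2|a|>r/2$. Condition (10) reduces to $\mu<r/2$. Cooperation thus prevails, in the sense of Theorems 5.1 and 5.2, for every $1<z<\sqrt{\beta/\theta}$. The constant $1/2$ in Corollary 6.1 cannot be lowered.

## 7. Conclusion

Cooperation under bounded logistic learning can survive a memory that is exponentially long in the rationality parameter. Equations (1) and (2) give the growth rates at which the cooperative regime outweighs the defective one, and these never exceed $r/2$. The signs of $a$ and $g$ do not suffice to classify games in this limit.

Our proofs do not use Roy's Proposition 5.2 on fixed cognitive bounds. Its argument does not allow for two patterns that are central here: alternating lone cooperation when $a>0$, and cooperation interrupted by single plays of $DD$ when $g<0$.

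We have left aside the boundary cases $a=0$, $g=0$ and $\mu=b$, and the selection when $K=H$. The main open question is whether $f(\mathcal C\cup\mathcal D)\to1$ for $\mu<\min\{b,r\}$. If so, the frequencies in Theorem 5.2 also hold on the infinite horizon.
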